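# Blind quantum tomography with an unknown gain on every Pauli observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank makes it possible to learn a quantum state together with a few calibration parameters. We ask what remains possible when every measured Pauli observable has its own unknown gain, so that there are as many calibration parameters as settings. For positive gains and random rank-$r$ states in dimension $d$, we answer this up to logarithmic factors. From $m$ random Pauli observables, one state can be reconstructed to trace-norm error $\tilde O(rd/m)$, and no estimator does better. Two unknown states measured on the same device are recovered exactly, together with all gains, from $m=\tilde O(rd)$ observables. One noise-stable algorithm, a logarithmic number of semidefinite programs, achieves both guarantees. If the signs of the gains are also unknown, the full Pauli data of three generic pure states determine the states and the gains by linear algebra, up to a Pauli frame and transposition.

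## 1 Introduction

State tomography needs a calibrated measurement, and calibration needs known states. Roth, Wilkens, Hangleiter and Eisert [1] showed that low rank offers a way out of this circle. For generic Gaussian measurement models, they recover a rank-$r$ state in dimension $d$ and $s$ active calibration parameters from about $srd$ settings. Each calibration parameter thus costs as many settings as a whole state. With the $d^2$ Pauli observables, this count leaves room for at most about $d/r$ parameters.

The standard description of noise after Pauli twirling is much larger. A Pauli channel has $d^2-1$ parameters, one gain for each non-trivial observable. Can tomography be performed blindly if *every* data point is multiplied by a different unknown number?

Parameter counting rules out exact recovery from one state. We show that the remaining uncertainty is nevertheless very small: for a typical pure state of $l$ qubits it is $2^{-l}$, up to factors polynomial in $l$. A second unknown state removes it entirely.

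### 1.1 Provable blind tomography via small expectation values

We consider data $y_i=\lambda_i\operatorname{Tr}(P_{a_i}\rho)$ for $m$ Pauli observables and unknown gains $\lambda_i$. For noise-free data our results are as follows.

| Unknown states | Unknown gains | Settings | Result |
|---|---|---|---|
| one, random, rank $r$ | positive | $\tilde\Omega(rd)\le m\le d^2$ | error $\tilde\Theta(rd/m)$ (Theorems 2 and 6) |
| two, random, rank $r$ | positive | $\tilde O(rd)$ | exact recovery (Theorem 6) |
| three, generic, pure | non-zero | $d^2$ | exact up to Pauli frame and transposition (Theorem 7) |

A positive gain cannot move an expectation value across zero. The most informative observables are therefore those whose expectation values nearly vanish. We show that those in a narrow window near zero already constrain every direction in which a low-rank state can move.

The difficulty is that the $d^2$ expectation values are functions of only $2rd$ random numbers, and the window selects among them at a very fine scale. Our main technical result is that the relevant matrix sums obey the bounds one would expect for independent expectation values.

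### 1.2 Related work and connections to signal processing

Self-calibrating tomography with a few unknown parameters has been demonstrated experimentally [2, 3], also with ensembles of equally pure qubit states [4]. Jayakumar et al. [5] treat arbitrary classical readout noise, using trusted unitaries that change the measured basis. Ma and Shang [6] treat sparse additive corruptions. In our model the basis changes are untrusted and every data point may be affected.

The one-state problem is an instance of one-bit compressed sensing. There, cell counting gives lower bounds [7], and efficient algorithms attain the optimal rate for Gaussian measurements [8, 9], including for low-rank matrices [9]. Results for other ensembles commonly use dithering [9, 10] or, for Pauli data, a mean-preserving quantizer [11]. Both need the scale of the data, which is unknown here. We know of no earlier optimal-rate guarantee from the signs of Pauli expectation values.

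The two-state problem is blind gain calibration [14, 15] with two inputs. Equivalently, it is phase-only sensing of $\rho_1+\mathrm i\rho_2$. Exact phase-only recovery is known for complex Gaussian measurements [12, 13]. We obtain it for Pauli measurements.

Our algorithm combines three known ideas: a linear estimate from signs [16], inverse gains as optimization variables [14], and iterated minimization of a spectral tail [17]. Theorem 7 linearizes rank-one conditions, as in Ref. [20]. Its simplest equation is the Fourier self-duality of the squared Pauli coefficients of a pure state [18]; see also Ref. [19]. Blind ptychography [21] poses a related problem for a rank-one detector.

Section 2 describes the experimental setting and Section 3 defines the problem. Section 4 gives the lower bound and the algorithm, and Section 5 the guarantees. The proofs are in the appendices.

## 2 Quantum state tomography with twirled Pauli measurements

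Let $d=2^l$ and let $P_a$, $a\in\mathbb F_2^{2l}$, be the Hermitian Pauli strings, with $P_0=I$. Write $P_aP_b=(-1)^{[a,b]}P_bP_a$ and $P_a^{\mathsf T}=t_aP_a$. Transposing $P_aP_b$ gives
$$(-1)^{[a,b]}=t_at_bt_{a+b}.\tag{1}$$

Suppose a device meant to measure $P_a$ returns outcomes with mean $\operatorname{Tr}(A\rho)$ for an unknown Hermitian $A$. This covers over-rotations, crosstalk and correlated readout errors. As in Ref. [22], apply a random Pauli gate $P_b$ first and multiply the outcome by $(-1)^{[a,b]}$. The mean becomes
$$\frac1{d^2}\sum_b(-1)^{[a,b]}\operatorname{Tr}(AP_b\rho P_b)=\lambda\operatorname{Tr}(P_a\rho),\qquad \lambda=\frac{\operatorname{Tr}(AP_a)}d .\tag{2}$$
Given trusted Pauli gates, a positive gain thus only requires a positive overlap between the actual and the intended observable. The same data arise from any Pauli channel with positive eigenvalues, for instance one with total error probability below $1/2$.

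Some assumption on the state beyond low rank is necessary. Pure product states whose Bloch vectors lie in the same open octants have identical signs, so they cannot be distinguished. We therefore study typical states.

## 3 Formal problem definition

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and set $N=rd$ and $L=\ln d$.

A *random rank-$r$ state* is $\rho=GG^\dagger/\operatorname{Tr}(GG^\dagger)$, where the real and imaginary parts of the entries of $G\in\mathbb C^{d\times r}$ are independent standard Gaussians. For $r=1$ this is a Haar-random pure state. We denote the range projector of $\rho$ by $\Pi$ and put $Q=I-\Pi$.

**Problem 1 (Blind tomography with unknown gains).** Given labels $a_1,\dots,a_m$ and data
$$y_{ij}=\lambda_i\big(\operatorname{Tr}(P_{a_i}\rho_j)+e_{ij}\big),\qquad i\le m,\quad j\le K,$$
with unknown $\lambda_i>0$ and $|e_{ij}|\le\eta/\sqrt N$, recover the rank-$r$ states $\rho_1,\dots,\rho_K$.

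We take $K\in\{1,2\}$. A typical expectation value has size $N^{-1/2}$, so $\eta$ is a relative noise level. We use the abbreviations
$$h_i(X)=\sqrt N\operatorname{Tr}(P_{a_i}X),\qquad \operatorname{av}(z_i)=\frac1m\sum_{i=1}^mz_i,$$
$$\|X\|_\star=\sqrt r\,\|X\|_F+\|X\|_1,\qquad \theta=\frac{rd}m+r\eta .$$

## 4 Algorithm

### 4.1 The limit for a single state

We first determine what an algorithm can hope for. The obstruction persists even if the gains are known to within a factor of two.

**Theorem 2 (Resolution limit).** There is $c>0$ such that the following holds for large $d$, $r\le d/4$ and $rd\le m\le d^2$. Let $K=1$ and $\eta=0$, and fix any labels and any estimator $\hat\rho$. With probability at least $1-1/d$ over a random rank-$r$ state, there are gains in $(1/2,1]$ for which
$$\|\hat\rho(y)-\rho\|_1\ge\frac{c\,rd}{m\,l^2}.$$

The proof is in Appendix A.

### 4.2 Tail minimization

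The algorithm estimates the range of each state from the signs of the data. It then repeatedly selects the matrices consistent with the data that have the least weight outside the current range estimates.

**Algorithm 1.** *Input:* data, labels, $r$, $\eta$ and a radius $\epsilon$.

1. Let $\hat\Pi_j$ project onto the top $r$ eigenvectors of $\sum_{i:a_i\neq0}\operatorname{sgn}(y_{ij})P_{a_i}$.
2. Let $\mathcal C$ be the set of Hermitian tuples $(X_j)_{j\le K}$ for which there are $\mu_i\ge0$ such that, for all $i,j$,
$$\operatorname{Tr}X_j=1,\qquad\|rX_j-\hat\Pi_j\|\le\epsilon,\qquad|\operatorname{Tr}(P_{a_i}X_j)-\mu_iy_{ij}|\le\eta/\sqrt N .$$
Choose any $X^0\in\mathcal C$.
3. For $k=0,1,\dots$, let $Q_j^k$ project onto the lowest $d-r$ eigenvectors of $X_j^k$, and choose
$$X^{k+1}\in\operatorname*{arg\,min}_{X\in\mathcal C}\ \sum_j\|Q_j^kX_jQ_j^k\|_\star .$$

Each iteration is a semidefinite program of size polynomial in $d$.

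## 5 Recovery guarantees

In the language of Ref. [1], the gains form a calibration vector of length $m$ with no zero entries. The lifted measurement map has no restricted isometry property: it annihilates a signal supported on the $i$th block whenever that block is orthogonal to $P_{a_i}$. We use a different condition.

Let $T_j$ be the space of traceless Hermitian $H$ with $Q_jHQ_j=0$.

**Definition 3 (Window property).** The states and labels have the $(\tau,\Lambda)$-window property if
$$\operatorname{av}(h_i(Y)^2)\le4\|Y\|_\star^2\quad\text{for all Hermitian }Y,\tag{W0}$$
and the following holds for each $j$. There are weights $0\le w_i\le\Lambda/\tau$ with $\operatorname{av}(w_i)\le\Lambda$, vanishing unless $\tau/4\le|h_i(\rho_j)|\le2\tau$. Call $B\subset[m]$ *light* if $\operatorname{av}(w_i1_{i\in B})\le1/\Lambda$. With $s_i=\operatorname{sgn}h_i(\rho_j)$:

- **(W1)** $|\operatorname{av}(w_is_ih_i(H))|\le\|H\|_\star/(2\Lambda)$ for all $H\in T_j$.
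- **(W2)** $\operatorname{av}(w_i|h_i(H)|1_{i\notin B})\ge\|H\|_\star/\Lambda$ for all $H\in T_j$ and all light $B$.
- **(W3)** If $K=2$, the set $\{i:|h_i(\rho_{3-j})|<\Lambda^{-2}\}$ is light.

By (W2), every tangent direction moves the expectation values in the window. By (W1), it cannot move them all away from zero.

**Theorem 4 (Recovery guarantee).** Let $\Lambda\ge6400$, $8\eta\le\tau\le\Lambda^{-10}$ and $\epsilon\le\Lambda^{-7/2}\sqrt\tau$. Assume the $(\tau,\Lambda)$-window property and
$$\|r\rho_j-\Pi_j\|\le\epsilon,\qquad\|r\rho_j-\hat\Pi_j\|\le\epsilon\qquad(j\le K).\tag{3}$$
Then $\sum_j\|X_j^k-\rho_j\|_\star\le2^{-k}d+4\Lambda^3b$, where $b=\tau$ if $K=1$ and $b=\eta$ if $K=2$.

**Theorem 5 (Window property of random states).** There are absolute constants $C_1,d_0$ such that the following holds with $\Lambda=L^{C_1}$. Let $d\ge d_0$, $m\le d^2$ and $\Lambda^3\theta\le\tau\le\Lambda^{-3}$. Draw $K\le2$ random rank-$r$ states and $m$ uniform labels, all independently. With probability at least $1-d^{-10}$, the $(\tau,\Lambda)$-window property holds, and (3) holds with $\epsilon=\Lambda\sqrt\theta$ for all positive gains and all admissible noise.

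These theorems are proved in Appendices B and C. Taking $\tau=\Lambda^9\theta$ in both gives our main result.

**Theorem 6 (Blind tomography with arbitrary positive gains).** Let $\Lambda=(\ln d)^{C_1}$, let $d$ be large, and suppose $m\le d^2$ and $\theta\le\Lambda^{-19}$. With probability at least $1-d^{-10}$ over the states and labels, Algorithm 1 with $\epsilon=\Lambda\sqrt\theta$ satisfies
$$\sum_j\|X_j^k-\rho_j\|_1\le2^{-k}d+\begin{cases}4\Lambda^{12}\,(rd/m+r\eta),&K=1,\\[2pt]4\Lambda^3\eta,&K=2,\end{cases}$$
simultaneously for all $k$, all positive gains and all admissible noise.

The gains may be arbitrarily ill-conditioned and may even depend on the states. For $K=1$ and $\eta=0$ the bound matches Theorem 2 up to logarithms. For $K=2$ and $\eta=0$ the iterates converge to the true states, and $y_{i1}/\operatorname{Tr}(P_{a_i}X_1^k)$ converges to $\lambda_i$. Here $m=rd\operatorname{polylog}d$ settings suffice, while even calibrated tomography needs $\Omega(rd)$.

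For pure states, positivity of the gains can also be dropped.

**Theorem 7 (Gains of unknown sign).** For every $l\ge1$ and almost every triple of pure states, the following holds for all non-zero real gains with $\lambda_0=1$. The data $y_{aj}=\lambda_a\operatorname{Tr}(P_a\rho_j)$, for all $a$ and $j\le3$, determine the gains and the states among all pure triples, up to a common Pauli conjugation and a common transposition. They can be computed with $\operatorname{poly}(d)$ exact arithmetic operations, comparisons and square roots.

Both ambiguities are unavoidable, because they only change the signs of gains. By (2), three unknown pure states and trusted Pauli gates therefore characterize an unknown two-outcome detector, provided its non-identity Pauli coefficients are non-zero. The proof is in Appendix D.

## 6 Summary and outlook

Blind tomography does not require a small calibration model. With one unknown positive gain per Pauli observable, a typical low-rank state is determined to resolution $\tilde\Theta(rd/m)$, and two such states are determined exactly.

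The guarantees of Theorem 6 are asymptotic. We have not optimized the logarithmic factors or the number of shots per setting, and we have not tested the algorithm numerically. It remains open whether Theorem 7 has a stable, subsampled version, and which efficiently preparable states have the window property.

## Appendix A: Resolution limit

*Proof of Theorem 2.* Put $R=m/N$, so that $1\le R\le d/r$.

The variables $x_a$ of Appendix C have density at most $1$. Together with the standard bounds on Gaussian singular values, this shows that, outside an event of probability $O(d^{-2})$:

- $|\operatorname{Tr}(P_a\rho)|\ge d^{-5}$ for all $a$;
- all non-zero eigenvalues of $\rho$ are at least $c'/r$, for an absolute $c'>0$.

*Counting data vectors.* Choose the gains so that each $|\operatorname{Tr}(P_{a_i}\rho)|$ is rounded down to a power of two. The data are then determined by the signs of the quadratic polynomials
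$$\operatorname{Tr}(P_{a_i}GG^\dagger)\pm2^{-k}\operatorname{Tr}(GG^\dagger),\qquad1\le k\le5l,$$
which are almost surely non-zero. Warren's theorem [23] states that $M\ge n$ real polynomials of degree at most $D$ in $n$ variables have at most $(4eDM/n)^n$ strict sign patterns. Hence at most $(40elR)^{2rd}$ data vectors occur.

*Small balls.* Let $Q_0$ be a fixed projector of rank $d-r$, and let $\sigma_1,\dots,\sigma_r$ be the $r$ largest singular values of $Q_0\Pi$. Then
$$\prod_j\sigma_j^2=\det(G^\dagger Q_0G)/\det(G^\dagger G),$$
and this ratio is independent of $G^\dagger G$. A complex Wishart determinant with $k$ rows is, up to scale, a product of independent Gamma variables of shapes $k,\dots,k-r+1$. With $q=d-2r$ this gives
$$\mathbb E\Big(\prod_j\sigma_j^2\Big)^{-q}=\prod_{j=1}^r\binom{d-j}q\Big/\binom{d-r-j}q\le2^{rd}.$$
By the arithmetic-geometric mean inequality and Markov's inequality,
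$$\mathbb P\big(\|Q_0\Pi\|_1\le rt\big)\le2^{rd}\,t^{2r(d-2r)}.$$

*Conclusion.* For each data vector, fix a rank-$r$ state $\rho_0$ within distance $\delta$ of the estimate, if there is one. Let $Q_0$ project onto its kernel. An estimation error of at most $\delta$ implies $\|Q_0\rho\|_1\le2\delta$, and hence $\|Q_0\Pi\|_1\le2r\delta/c'$. The total probability of this is at most
$$(40elR)^{2rd}\,2^{rd}\,(2\delta/c')^{2r(d-2r)}.$$
We have $2r(d-2r)\ge rd$ and $R^{4r^2}\le(d/r)^{4r^2}\le4^{rd}$. For $\delta=c/(l^2R)$ with small $c$, the bound is therefore at most $2^{-rd}$. ∎

## Appendix B: Convergence proof

By (3), the true tuple belongs to $\mathcal C$, with $\mu_i=1/\lambda_i$. We first show that the error of any feasible tuple is controlled by its tail.

**Lemma 8.** Under the assumptions of Theorem 4, every $X\in\mathcal C$ satisfies, with $H_j=X_j-\rho_j$,
$$\sum_j\|H_j\|_\star\le\Lambda^3\Big(b+\tau^{-1/2}\sum_j\|Q_jH_jQ_j\|_\star\Big).$$

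*Proof.* Write $H_j=Z_j+Y_j$ with $Y_j=Q_jH_jQ_j-\operatorname{Tr}(Q_jH_j)\rho_j$. Then $Z_j\in T_j$. Since $\|\rho_j\|\le2/r$, we have $\|\rho_j\|_\star\le3$, and so
$$\|Y_j\|_\star\le4\|Q_jH_jQ_j\|_\star .$$
Cauchy–Schwarz and (W0) give, for every Hermitian $Y$,
$$\operatorname{av}(w_i|h_i(Y)|)\le2\Lambda\tau^{-1/2}\|Y\|_\star.\tag{4}$$

*One state.* If $w_i\ne0$, then $y_i$ has sign $s_i$. Feasibility gives $s_ih_i(X)\ge-\eta$, so $s_ih_i(H)\ge-3\tau$. Hence
$$|h_i(Z)|\le s_ih_i(Z)+6\tau+2|h_i(Y)|.$$
Average with the weights $w_i$ and use (W1), (W2) with $B=\emptyset$, and (4):
$$\frac{\|Z\|_\star}{2\Lambda}\le6\Lambda\tau+4\Lambda\tau^{-1/2}\|Y\|_\star .$$
Thus $\|H\|_\star\le12\Lambda^2\tau+36\Lambda^2\tau^{-1/2}\|QHQ\|_\star$.

*Two states.* Put $z_{ij}=h_i(\rho_j)+\sqrt Ne_{ij}$. Feasibility gives
$$|h_i(H_j)-(\mu_i\lambda_i-1)z_{ij}|\le2\eta\qquad(j=1,2).$$
Use the weights of $\rho_1$ and the light set $B$ of (W3). If $w_i\ne0$ and $i\notin B$, then $|z_{i1}|\le3\tau$ and $|z_{i2}|\ge\Lambda^{-2}/2$. Eliminating $\mu_i\lambda_i-1$ yields
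$$|h_i(H_1)|\le4\eta+6\tau\Lambda^2|h_i(H_2)|.$$
By (W2) and (4),
$$\|H_1\|_\star\le4\Lambda^2\eta+12\Lambda^4\sqrt\tau\,\|H_2\|_\star+12\Lambda^2\tau^{-1/2}\|Q_1H_1Q_1\|_\star .$$
The coefficient of $\|H_2\|_\star$ is at most $1/2$. Adding the same inequality with the states exchanged proves the claim. ∎

*Proof of Theorem 4.* Let $H_j^k=X_j^k-\rho_j$ and $E_k=\sum_j\|H_j^k\|_\star$. By (3), $\|H_j^k\|\le2\epsilon/r$, so $E_0\le8\epsilon d\le d$.

Drop the index $j$. Weyl's inequality gives $\|Q^kX^k\|\le2\epsilon/r$, and the non-zero eigenvalues of $\rho$ are at least $(1-\epsilon)/r$. The identity
$$Q^k\rho=(Q^kX^k)(Q^k\Pi)-Q^kH^k\Pi$$
therefore shows that $Q^k\Pi$ is bounded by $2rH^k$ in every unitarily invariant norm. In particular,
$$\|Q^k-Q\|=\|Q^k\Pi\|\le4\epsilon,\qquad\|Q^k\rho Q^k\|_\star\le\|Q^k\Pi\|\,\|\rho\|\,\|\Pi Q^k\|_\star\le16\epsilon\|H^k\|_\star .$$

The true tuple is feasible, so optimality of $X^{k+1}$ gives $\sum_j\|Q_j^kH_j^{k+1}Q_j^k\|_\star\le32\epsilon E_k$. Replacing $Q_j^k$ by $Q_j$ adds at most $8\epsilon E_{k+1}$. Lemma 8 now yields
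$$E_{k+1}\le\Lambda^3b+\Lambda^{-1/2}(32E_k+8E_{k+1}).$$
As $\Lambda\ge6400$, this implies $E_{k+1}\le2\Lambda^3b+E_k/2$, and the theorem follows by iteration. ∎

## Appendix C: Window property for random states

### C.1 Notation and tools

View $G$ as a standard Gaussian vector $g\in\mathbb R^n$, $n=2N$, with the inner product $\operatorname{Re}\operatorname{Tr}(A^\dagger B)$. Left multiplication by $P_a$ is a symmetric involution of $\mathbb R^n$. Put
$$\kappa=\frac dr,\qquad W=\frac{GG^\dagger}n,\qquad v_a=\frac{P_ag}{\sqrt n},\qquad x_a=\sqrt N\operatorname{Tr}(P_aW)=\frac{\langle g,P_ag\rangle}{\sqrt{2n}}.$$
For $a\neq0$, the variable $x_a$ has variance $1$ and characteristic function $(1+\omega^2/N)^{-N/2}$. By Fourier inversion, its density is at most $1$ and converges uniformly to the standard normal density as $d\to\infty$.

For deterministic $Y$ we write $X\prec Y$ if there is an absolute $C$ such that, for every fixed $c\ge1$ and all large $d$,
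$$(\mathbb E|X|^{cL})^{1/(cL)}\le L^CY,$$
uniformly in all other parameters. This relation is preserved by sums, by products, and by maxima over $d^{O(1)}$ terms. It implies $|X|\le eL^CY$ with probability at least $1-d^{-c}$. Standard Gaussian bounds give
$$\max_{a\ne0}|x_a|\prec1,\qquad\big||g|^2-n\big|\prec\sqrt n,\qquad\|rW-\Pi\|\prec\kappa^{-1/2}.\tag{5}$$

We use the following published results. All matrix dimensions are $d^{O(1)}$, $p\ge L$, and $\|Z\|_{L^p}$ is the $L^p$ norm of the operator norm of $Z$.

**(T1) Maurey–Pisier inequality** [26]; for its iteration see Ref. [27]. For smooth matrix-valued $F$ and independent standard Gaussian vectors $g_0,g_1$,
$$\|F(g_0)-\mathbb EF\|_{L^p}\le\tfrac\pi2\|\partial_{g_1}F(g_0)\|_{L^p}.$$

**(T2) Noncommutative Khintchine inequality** [28]. For Hermitian $D_a$ and independent signs $\zeta_a$, we have $\|\sum_a\zeta_aD_a\|_{L^p}\le C\sqrt p\,\|\sum_aD_a^2\|^{1/2}$. For $k\le3$ independent standard Gaussian vectors $\gamma_j$, its iterated form is
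$$\Big\|\sum_aC_a\prod_{j\le k}\langle u_a^j,\gamma_j\rangle\Big\|_{L^p}\le(Cp)^{k/2}\max_{J\subset[k]}\Big\|\sum_a\Big(\bigotimes_{j\in J}u_a^j\Big)\Big(\bigotimes_{j\notin J}u_a^j\Big)^{\mathsf T}\otimes C_a\Big\|.$$

**(T3) Suprema of chaos processes** [25, Theorem 3.5(a) and Eq. (2.1)]. Let $\mathcal A$ be a set of matrices of Frobenius norm at most $1$, with operator-norm covering numbers $\mathcal N(u)$. The $L^p$ norm of $\sup_{A\in\mathcal A}|Ag|$ is at most $C\big(\sqrt p+\int_0^1\sqrt{\ln\mathcal N(u)}\,du\big)$.

**(T4) Matrix Bernstein inequality** [29]. For i.i.d. Hermitian $Z_i$ with $\|Z_i\|\le z$,
$$\|\operatorname{av}(Z_i)-\mathbb EZ_1\|\prec\sqrt{\|\mathbb EZ_1^2\|/m}+z/m .$$

**(T5) Restricted isometry of Pauli measurements** [24, Theorem 2.1]. If $m\ge NL^8$, then with probability $1-e^{-\Omega(L^2)}$ all Hermitian $Y$ of rank at most $r$ satisfy $\operatorname{av}(h_i(Y)^2)\le4r\|Y\|_F^2$.

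### C.2 Geometry of the Pauli orbit

Let $g_0=g,g_1,g_2,g_3$ be independent copies, with corresponding $W_i$ and $v_a^i$. Let $\Gamma^i$ be the Gram matrix of $(v_a^i)_a$. Call a list of indices *rich* if it has two distinct entries or at least three entries. The symbol $\circ$ denotes the entrywise product.

**Lemma 9.**

(a) For a non-empty list of at most five indices, $\|\Gamma^{i_1}\circ\dots\circ\Gamma^{i_k}\|\prec\kappa$. If the list is rich, this norm is $\prec1$.

(b) $\max_{|S|\le N}\|\sum_{a\in S}v_av_a^{\mathsf T}\|\prec1$.

*Proof.* (a) For Hermitian $Y$, the matrix $(\operatorname{Re}\operatorname{Tr}(YP_aP_b))_{a,b}$ has norm at most $d\|Y\|$, because its quadratic form is $\operatorname{Tr}(Y(\sum_az_aP_a)^2)$. Taking $Y=W_i$ gives $\|\Gamma^i\|\prec\kappa$. By Schur's inequality, each further factor multiplies the norm by at most its largest diagonal entry, $\operatorname{Tr}W_i\prec1$. It remains to treat two distinct factors and three equal factors.

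Put $\chi_c^i=\operatorname{Tr}(W_iP_c)$. The entry $\Gamma^i_{ab}$ is $\pm\chi^i_{a+b}$ if $P_a$ and $P_b$ commute, with a sign independent of $i$, and is zero otherwise. By (1),
$$(\Gamma^i\circ\Gamma^j)_{ab}=\tfrac12(1+t_at_bt_{a+b})\chi_{a+b}^i\chi_{a+b}^j .$$
This is the average of two convolution matrices, one of them conjugated by $\operatorname{diag}(t_a)$. Their eigenvalues are $d\operatorname{Tr}(W_iP_cW_jP_c)$ and $d\operatorname{Tr}(W_i^{\mathsf T}P_cW_jP_c)$. For $i\ne j$ and fixed $g_i$, these are non-negative Gaussian quadratic forms with mean $\operatorname{Tr}W_i$. They are therefore $\prec1$.

For three equal factors, the entries are $\operatorname{Re}\operatorname{Tr}(YP_aP_b)$ with $Y=d^{-1}\sum_c\chi_c^3P_c$. By (5),
$$d\|Y\|\le\chi_0^3+\Big(d\sum_{c\ne0}\chi_c^6\Big)^{1/2}\prec1+(d/N)^{3/2}\le2 .$$

(b) We follow the treatment of Gabor systems in Ref. [25]. Apply (T3) to the operators $n^{-1/2}\sum_az_aP_a$ on $\mathbb R^n$, where $z$ is an $N$-sparse unit vector. They have Frobenius norm $1$ and lie in the convex hull of $\{\pm P_a\}$.

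By random sampling and (T2), each point of this hull is within $C\sqrt{L/k}$ of an average of $k$ signed Paulis. Thus $\ln\mathcal N(u)\le CL^2/u^2$. A volume comparison gives $\ln\mathcal N(u)\le d^2\ln(C/u)$. Splitting the integral at $u=1/d$ bounds it by $CL^2$. ∎

From now on, sums over labels exclude $a=0$. We treat the high and low frequencies of a function of $x_a$ separately.

### C.3 High frequencies

**Lemma 10.** Let $f(x)=\int\hat f(\omega)e^{\mathrm i\omega x}d\omega$ be real, with $\hat f=0$ on $[-L,L]$ and $\int|\hat f|\le d^2$. Let $D_a=f(x_a)A_a$, where $(A_a)$ is one of the families $(1)$, $(P_a)$, $(v_av_a^{\mathsf T})$. For large $d$, any fixed set $S$ and any even $p\in[L,L^2]$,
$$\Big\|\sum_{a\in S}D_a\Big\|_{L^p}\le Cp^{3/2}\Big\|\Big(\sum_{a\in S}D_a^2\Big)^{1/2}\Big\|_{L^p}+1 .$$

*Proof. Step 1: distinct labels.* Let $b_1,\dots,b_p$ be distinct and let all $|\omega_j|\ge L$. The quadratic form $\sum_j\omega_jx_{b_j}$ has eigenvalues $\beta_1,\dots,\beta_n$ with
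$$\sum_k4\beta_k^2=2|\omega|^2,\qquad4\beta_k^2\le p|\omega|^2/N .$$
Concavity of the logarithm, $|\omega|^2\ge pL^2$ and $p^2L^2\le N$ give
$$\sum_k\ln(1+4\beta_k^2)\ge\frac{2N}p\ln\Big(1+\frac{p|\omega|^2}N\Big)\ge pL^2 .$$

In an eigenbasis of this form, $\operatorname{Tr}(A_{b_1}\cdots A_{b_p})$ is a polynomial in $g$ of degree at most $2p$. Its coefficients have absolute sum at most $n^p$. For a scalar standard Gaussian $\gamma$,
$$|\mathbb E\gamma^{2s}e^{\mathrm i\beta\gamma^2}|\le(2s-1)!!\,(1+4\beta^2)^{-1/4},$$
and odd powers give zero. Consequently,
$$\big|\mathbb E\,e^{\mathrm i\sum_j\omega_jx_{b_j}}\operatorname{Tr}(A_{b_1}\cdots A_{b_p})\big|\le(2pn)^pe^{-pL^2/4}.$$
Let $\Sigma$ be the sum of $\mathbb E\operatorname{Tr}(D_{b_1}\cdots D_{b_p})$ over tuples of distinct labels in $S$. Integrating over $\omega$ gives $|\Sigma|\le(2pnd^4e^{-L^2/4})^p\le1/2$.

*Step 2: coinciding labels.* We adapt Pisier's argument for $p$-orthogonal sums [30]. Let $F$ and $F_\zeta$ be the norms of $\sum_aD_a$ and $\sum_a\zeta_aD_a$ with respect to $(\mathbb E\operatorname{Tr}|\cdot|^p)^{1/p}$. For a partition $\pi$ of $[p]$, let $\Phi(\pi)$ be the sum of the same expected traces over all tuples that are constant on its blocks. Möbius inversion gives
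$$\Sigma=\sum_\pi\Phi(\pi)\prod_{V\in\pi}(-1)^{|V|-1}(|V|-1)!\,.$$
The partition into singletons contributes $F^p$.

On a block of size $k\ge2$, equality of the labels is enforced by inserting the factors $\zeta^1,\ \zeta^1\zeta^2,\ \dots,\ \zeta^{k-2}\zeta^{k-1},\ \zeta^{k-1}$, made from independent sign sequences, and averaging. Each factor is itself a sequence of independent signs. If $\pi$ has $p-k$ singletons, Hölder's inequality thus gives $|\Phi(\pi)|\le F^{p-k}F_\zeta^k$.

The absolute coefficients of these partitions sum to the number of permutations that move exactly $k$ points, which is at most $p^k$. Hence
$$F^p\le\tfrac12+\sum_{k=2}^p(pF_\zeta)^kF^{p-k}.$$
If $F\ge2pF_\zeta$, this forces $F\le1$. So $F\le2pF_\zeta+1$. Schatten $p$-norms and operator norms differ by a bounded factor, and (T2) finishes the proof. ∎

### C.4 Low frequencies

**Lemma 11.** Let $f$ be smooth, with $f$ and its first four derivatives bounded by $L^{O(1)}$.

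(a) If $f$ is odd and $c=\mathbb E[x_af(x_a)]$, then $\|\sum_a(f(x_a)-cx_a)P_a\|\prec d$.

(b) If $f$ is even, then
$$\sup_{u\perp g,\ |u|=1}\Big|\sum_a\big(f(x_a)-\mathbb Ef(x_a)\big)\langle v_a,u\rangle^2\Big|\prec\sqrt\kappa .$$

*Proof.* Let $F=\sum_af(x_a)P_a$ in case (a) and $F=\sum_af(x_a)v_av_a^{\mathsf T}$ in case (b). Let $F_{\le2}$ be the projection of $F$ onto Hermite polynomials of degree at most two. The derivatives of $F-F_{\le2}$ of orders zero, one and two have mean zero. Three applications of (T1) give
$$\|F-F_{\le2}\|_{L^p}\le(\pi/2)^3\|\partial_{g_1}\partial_{g_2}\partial_{g_3}F(g_0)\|_{L^p}.$$

*Step 1: the third derivative.* Put $\xi_a^{ij}=\sqrt2\langle v_a^i,g_j\rangle$, so that $\partial_{g_1}x_a=\xi_a^{01}$ and $\partial_{g_1}\partial_{g_2}x_a=\xi_a^{12}$. Up to transposition and permutations of $1,2,3$, the third derivative consists of the sums over $a$ of the following terms.

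| Case | Term | List |
|---|---|---|
| (a) | $f'''\xi^{01}\xi^{02}\xi^{03}P$ | 0, 0, 0 |
| (a) | $f''\xi^{01}\xi^{23}P$ | 0, 2 |
| (b) | $f'''\xi^{01}\xi^{02}\xi^{03}\,v^0(v^0)^{\mathsf T}$ | 0, 0, 0, 0, 0 |
| (b) | $f''\xi^{01}\xi^{23}\,v^0(v^0)^{\mathsf T}$ | 0, 2, 0, 0 |
| (b) | $f''\xi^{01}\xi^{02}\,v^3(v^0)^{\mathsf T}$ | 0, 0, 3, 0 |
| (b) | $f'\xi^{12}\,v^3(v^0)^{\mathsf T}$ | 1, 3, 0 |
| (b) | $f'\xi^{01}\,v^2(v^3)^{\mathsf T}$ | 0, 2, 3 |

The list records the vectors $v^i$ that occur, including the one inside each $\xi^{ij}$. Condition on the $g_i$ in the list and apply (T2) to the others. Each resulting matrix has the form $\sum_a\mathsf s_a\mathsf t_a^{\mathsf T}\otimes C_a$ with $\|C_a\|\le L^{O(1)}$. Here $\mathsf s_a$ and $\mathsf t_a$ are tensor products of the vectors $v_a^i$ over the two parts of a splitting of the list. The norm of this matrix is at most
$$\|\operatorname{Gram}(\mathsf s)\|^{1/2}\,\|\operatorname{Gram}(\mathsf t)\|^{1/2}\max_a\|C_a\|,$$
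and the Gram matrices are those of Lemma 9(a).

In case (a), two non-empty parts give $\prec\kappa\le d$. If one part is empty, its Gram matrix has norm at most $d^2$ and the other part is rich, which gives $\prec d$. In case (b), both parts are non-empty and at least one is rich, which gives $\prec\sqrt\kappa$.

*Step 2: the low-degree part.* The function $f(x_a)$ is invariant under orthogonal maps that commute with $P_a$. Orthogonal maps that anticommute with $P_a$ send $x_a$ to $-x_a$. For odd $f$, the low-degree part of $f(x_a)$ is therefore $cx_a$. This proves (a).

For even $f$, the same symmetries give
$$\mathbb E\,\partial_z^2f(x_a)=\alpha|z|^2,\qquad\mathbb E\,\partial_z^4f(x_a)=\beta\langle z,P_az\rangle^2+\beta'|z|^4 .$$
For a unit vector $z$, the derivative $\partial_zx_a$ is Gaussian of variance $2/n$, and $\partial_z^2x_a=\sqrt{2/n}\,\langle z,P_az\rangle$. The chain rule at $\langle z,P_az\rangle\in\{0,1\}$ shows $\alpha,\beta,\beta'\prec1/n$.

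By Gaussian integration by parts, the low-degree part of $f(x_a)gg^{\mathsf T}$ is
$$(\mathbb Ef(x_a)+c_1)gg^{\mathsf T}+\tfrac\beta3P_agg^{\mathsf T}P_a+\tfrac\beta6\langle g,P_ag\rangle P_a+\big(c_2(|g|^2-n)+c_3\big)I,$$
where $c_1=2\alpha+\beta'/3$, $c_2=\alpha/2+\beta'/6$ and $c_3=\alpha-c_1-\beta/3$.

To obtain $F_{\le2}$, conjugate by $P_a$, divide by $n$ and sum over $a$. The second term then vanishes on $u\perp g$. By (5) and Lemma 9(a), the remaining terms other than $\mathbb Ef(x_a)\sum_a\langle v_a,u\rangle^2$ are $\prec\kappa/\sqrt n\le\sqrt\kappa$. ∎

### C.5 Sums over all Pauli observables

Fix a smooth even $\phi\ge0$ with integral one, supported in $\{1/2\le|x|\le1\}$, and put $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. Fix a smooth odd $\sigma$ with $|\sigma|\le1$ that equals $\operatorname{sgn}$ outside $[-1,1]$.

**Lemma 12.** Let $1/d\le\tau\le1/L$. For every fixed set $S$ of non-zero labels, and for some number $c\in[1/2,1]$,
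$$\#\{a\in S:|x_a|\le\tau\}\prec\tau|S|+1,\tag{6}$$
$$\Big\|\sum_a\big(\sigma(x_a/\tau)-cx_a\big)P_a\Big\|\prec d .\tag{7}$$
If also $\tau\ge1/\kappa$, then for some number $c'\ge1/4$,
$$\Big\|\sum_a\phi_\tau(x_a)\operatorname{sgn}(x_a)P_a\Big\|\prec d\tau^{-1/2}+\tau d\sqrt\kappa,\tag{8}$$
$$\Big\|\sum_a\phi_\tau(x_a)^2v_av_a^{\mathsf T}\Big\|\prec\kappa/\tau,\tag{9}$$
$$\sup_{u\perp g,\ |u|=1}\Big|\sum_a\big(\phi_\tau(x_a)-c'\big)\langle v_a,u\rangle^2\Big|\prec\sqrt{\kappa/\tau}.\tag{10}$$

*Proof.* Fix an even Schwartz function $k$ with $\int k(x)e^{-\mathrm i\omega x}dx=1$ for $|\omega|\le1$, and let $k_L(x)=Lk(Lx)$. Split each function below as $f=f^{\rm lo}+f^{\rm hi}$ with $f^{\rm lo}=f*k_L$.

Each $f$ is bounded in $L^1$ or in $L^\infty$, uniformly in $\tau$. So $|f^{\rm lo}|\le CL$, and Lemma 11 applies to $f^{\rm lo}$. Each $f^{\rm hi}$ is a Schwartz function whose Fourier transform vanishes on $[-L,L]$ and has $L^1$ norm $O(1/\tau)$. So Lemma 10 applies to $f^{\rm hi}$.

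For (6), take $f=\tau^{-1}\psi(\cdot/\tau)$ with a smooth bump $\psi\ge1_{[-1,1]}$, and let $Y=\sum_{a\in S}f(x_a)$. Since $(f^{\rm hi})^2\le Cf/\tau+CL^2$,
$$\|Y\|_{L^p}\le CL|S|+Cp^{3/2}\big(\|Y\|_{L^p}/\tau+L^2|S|\big)^{1/2}+1 .$$
Thus $Y\prec|S|+1/\tau$. The count in (6) is at most $\tau Y$.

For (7), take $f=\sigma(\cdot/\tau)$. Here $f^{\rm hi}$ is bounded, so both lemmas give $\prec d$. By the convergence of the density of $x_a$, the coefficient $c=\mathbb E[x_af^{\rm lo}(x_a)]$ tends to $\sqrt{2/\pi}$.

For (8), take $f=\phi_\tau\operatorname{sgn}$. By (6), the high part contributes $\prec d\tau^{-1/2}$. Since $\int f=0$, we have $|f^{\rm lo}|\le CL^2\tau$, which also bounds the coefficient in Lemma 11(a). Finally,
$$\sum_ax_aP_a=\sqrt N\big(dW-\operatorname{Tr}(W)I\big)\tag{11}$$
has norm $\prec d\sqrt\kappa$.

For (9), split $\{a:|x_a|\le\tau\}$ into sets of size at most $N$. By (6), there are $\prec\tau\kappa$ of them. Apply Lemma 9(b) and $\phi_\tau\le C/\tau$.

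For (10), take $f=\phi_\tau$. The high part is bounded by Lemma 10, (9) and $\|\Gamma^0\|\prec\kappa$. The low part is bounded by Lemma 11(b). As $\phi_\tau*k_L$ is an approximate identity, $c'=\mathbb Ef^{\rm lo}(x_a)$ tends to $1/\sqrt{2\pi}$. ∎

### C.6 Proof of Theorem 5

Put $R=m/N$, so that $1/\theta\le R\le\kappa$. Below we use finitely many bounds of the form $\prec$, whose logarithmic exponents do not depend on $\tau$ or $\Lambda$. Choose $\Lambda_0=L^{C_0}$, with $C_0\ge1$, that dominates all their logarithmic factors, and set $\Lambda=\Lambda_0^3$. For large $d$, these bounds and (T5) hold together with probability at least $1-d^{-10}$.

Fix one of the states. By (5), we may assume $1/2\le\operatorname{Tr}W\le2$ and that the non-zero eigenvalues of $W$ are at least $1/(2r)$. Note that $h_i(\rho)=x_{a_i}/\operatorname{Tr}W$.

Since $m\le d^2$, every label is sampled $\prec1$ times. Conditionally on the labels, (6) therefore gives
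$$\#\{i:a_i\ne0,\ |x_{a_i}|\le t\}\prec tm+1\qquad(1/d\le t\le1/L).\tag{12}$$

*Property (W0).* Order the eigenvalues of $Y$ by modulus and split them into groups of $r$. The resulting blocks satisfy $\sqrt r\sum_k\|Y_k\|_F\le\|Y\|_\star$. Apply (T5) to each block.

*The weights.* Put $w_i=\phi_\tau(x_{a_i})$ if $a_i\ne0$, and $w_i=0$ otherwise. The required support and size are immediate, and $\operatorname{av}(w_i)\prec1$ by (12).

*Property (W1).* Apply (T4), conditionally on $g$, to $Z_i=\sqrt Nw_is_iP_{a_i}$. Its mean is bounded by (8), and its second moment is $\prec N/\tau$ by (6). Thus
$$\|\operatorname{av}(Z_i)\|\le\Lambda_0\big((\tau R)^{-1/2}+\tau\big)\le1/(2\Lambda),$$
because $\tau R\ge\Lambda^3$ and $\tau\le\Lambda^{-3}$. Pairing with $H$ gives (W1).

*Property (W2).* Normalize $H\in T$ by $\sqrt r\|H\|_F=1$. Its rank is at most $2r$, so $\|H\|_\star\le3$. With $\Psi=G/\sqrt n$, define
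$$u=(2I-\Pi)H\Psi(\Psi^\dagger\Psi)^{-1}\in\mathbb C^{d\times r}\cong\mathbb R^n .$$
Then $H=(u\Psi^\dagger+\Psi u^\dagger)/2$, and so $\operatorname{Tr}(P_aH)=\langle v_a,u\rangle$. Moreover $|u|\le3$, $u\perp g$ and $\sum_a\langle v_a,u\rangle^2=d\|H\|_F^2=\kappa$.

Apply (T4) to $Z_i=Nw_iv_{a_i}v_{a_i}^{\mathsf T}$. Its norm is $\prec N/\tau$, and so is its second moment, by (9). Its mean is controlled by (10). Uniformly in $H$ we obtain
$$\operatorname{av}(w_ih_i(H)^2)\ge c'-\Lambda_0(\tau R)^{-1/2}\ge1/5 .$$

Let $S$ consist of the $N$ labels with the largest $|\langle v_a,u\rangle|$. By Lemma 9(b), again uniformly in $H$,
$$\operatorname{av}(w_ih_i(H)^21_{a_i\in S})\le\frac{\Lambda_0}{\tau R},\qquad|h_i(H)|\le\Lambda_0\quad\text{if }a_i\notin S .$$
The indices of a light set with $a_i\notin S$ contribute at most $\Lambda_0^2/\Lambda$. So the indices with $i\notin B$ and $a_i\notin S$ contribute at least $1/6$. Therefore
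$$\operatorname{av}(w_i|h_i(H)|1_{i\notin B})\ge\frac1{6\Lambda_0}\ge\frac{\|H\|_\star}\Lambda .$$

*Property (W3).* Condition on this state and on the labels. Apply (6) to the other state, at scale $2\Lambda^{-2}$, on the set of sampled labels with non-zero weight. With (12), the set in (W3) has average weight at most $\Lambda_0(\Lambda^{-2}+1/(\tau m))\le1/\Lambda$.

*The bounds (3).* The first follows from (5). For the second, put $\tau_0=4\eta+d/m$. Then $1/d\le\tau_0\le1/L$ and $r\tau_0\le4\theta$. Omitting the terms with $a_i=0$, define
$$M=\operatorname{av}\big(\sqrt N\operatorname{sgn}(y_i)P_{a_i}\big),\qquad M'=\operatorname{av}\big(\sqrt N\sigma(x_{a_i}/\tau_0)P_{a_i}\big).$$
By (T4), (7), (11) and (5), $\|M'-c\Pi\|\prec R^{-1/2}$.

Whatever the gains and the noise, the coefficients of $M$ and $M'$ agree outside $J=\{i:a_i\neq0,\ |x_{a_i}|\le\tau_0\}$. By (12), $|J|\le\Lambda_0\tau_0m$. For a unit vector $z$, (W0) gives
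$$|z^\dagger(M-M')z|\le2\sqrt{|J|/m}\cdot2\|zz^\dagger\|_\star\le16\sqrt{\Lambda_0\theta}.$$
Thus $\|M-c\Pi\|\le C\Lambda_0\sqrt\theta$. The Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|\le C\Lambda_0\sqrt\theta$, and (3) follows. ∎

## Appendix D: Gains of unknown sign

*Proof of Theorem 7.* Let $\mathbb S=d^{-1}\sum_aP_a\otimes P_a$ be the swap operator, and put $\chi_{bj}=\operatorname{Tr}(P_b\rho_j)$. For a label $c$, let $\mathcal N_c$ be the space of $z\in\mathbb C^{d^2}$ that satisfy
$$(I-\mathbb S)\sum_bz_b\,\chi_{bj}\chi_{b+c,j}\,P_b\otimes P_{b+c}=0,\qquad j=1,2,3.\tag{13}$$
In this appendix, sums include the label $0$.

Left multiplication by $\mathbb S$ preserves the span of $\{P_b\otimes P_{b+c}\}_b$ for each $c$. Also, $\mathbb S(\rho\otimes\rho)=\rho\otimes\rho$ for pure $\rho$. Hence the constant vector lies in $\mathcal N_c$. The transposed states are pure too, so (1) shows that $((-1)^{[b,c]})_b\in\mathcal N_c$.

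*Step 1: for almost every triple, these vectors span $\mathcal N_c$ whenever $c$ has weight zero or one.* The coefficients of (13) are real-analytic in the states. It therefore suffices, for each $c$, to find one triple with $\dim\mathcal N_c\le1$ or $\dim\mathcal N_c\le2$, respectively. We use product states whose Bloch coordinates are all non-zero.

For one qubit, $(I-\mathbb S)/2$ is the singlet projector. In the coordinates $z$, left multiplication by $\mathbb S$ is a reflection $\mathsf R=I-2\mathsf e\varphi$, where $\varphi$ is a row vector and $\mathsf e_b=1/(4\varphi_b)$. For the Bloch vector $(\alpha,\beta,\gamma)$ and the order $I,X,Y,Z$,
$$\varphi=(1,-\alpha^2,-\beta^2,-\gamma^2)\quad(c=0),\qquad\varphi=(\gamma,-\mathrm i\alpha\beta,\mathrm i\alpha\beta,-\gamma)\quad(c=Z).$$
The cases $X$ and $Y$ follow by cyclic permutation. For three generic Bloch vectors, $\bigcap_j\ker\varphi_j$ has dimension one if $c=0$ and dimension two otherwise.

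The product $\mathsf R_1\mathsf R_2$ fixes $\ker\varphi_1\cap\ker\varphi_2$. On the span of $\mathsf e_1$ and $\mathsf e_2$ it has eigenvalues $\nu^{\pm1}$, where
$$\nu+\nu^{-1}=4\varphi_1(\mathsf e_2)\varphi_2(\mathsf e_1)-2 .$$
The right side is a non-constant rational function of the Bloch vectors, since it is unbounded as $\gamma_2\to0$. If $\nu\ne\pm1$, the two subspaces are complementary and the product is diagonalizable.

For product states on $l$ qubits, (13) says that $z$ is fixed by $\bigotimes_i\mathsf R_{ji}$ for $j=1,2,3$. Choose the Bloch vectors qubit by qubit so that $\nu_i\ne\pm1$ and $\prod_i\nu_i^{k_i}\ne1$ for all non-zero $k\in\{0,\pm1\}^l$. Do this for both pairs $(1,2)$ and $(1,3)$. At each step only finitely many values of $\nu_i$ are excluded.

For $j=2,3$, the fixed space of $\bigotimes_i\mathsf R_{1i}\mathsf R_{ji}$ is then $\bigotimes_i(\ker\varphi_{1i}\cap\ker\varphi_{ji})$. Consequently,
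$$\mathcal N_c\subset\bigotimes_i\bigcap_{j=1}^3\ker\varphi_{ji},$$
which has the required dimension.

*Step 2: reconstruction.* Solve (13) with $y$ in place of $\chi$. A vector $z$ is a solution exactly when $(z_b\lambda_b\lambda_{b+c})_b\in\mathcal N_c$. By Step 1, any solution with $z_0=1$ satisfies
$$z_b=\lambda_b^{-2}\quad(c=0),\qquad z_b=\frac{\lambda_c}{\lambda_b\lambda_{b+c}}\quad(c\text{ of weight one},\ [b,c]=0).\tag{14}$$
The first relation gives all $|\lambda_b|$. Take $b$ to be trivial on the qubit of $c$ in the second. By induction on the weight, all signs are then determined by the signs of the $3l$ gains of weight one.

Set these $3l$ signs to $+1$. The resulting gains differ from the true ones by a product of single-qubit sign patterns. Each single-qubit pattern is a Pauli conjugation, possibly followed by transposition. Dividing the data by these gains thus returns the states up to a Pauli conjugation and a partial transposition.

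Almost every pure state is entangled across every cut, and then none of its proper partial transposes is positive semidefinite. Testing the $2^l=d$ subsets of qubits leaves only the global transposition undetermined. All steps take $\operatorname{poly}(d)$ operations.

Finally, suppose that pure states $\rho_j'$ and non-zero gains $\lambda'$ explain the same data. Then $(\lambda'_c/(\lambda'_b\lambda'_{b+c}))_b$ solves the same linear systems, so $\lambda'$ obeys (14) as well. The argument above shows that $(\rho'_j)$ equals $(\rho_j)$ up to the stated ambiguities. ∎
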